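# A Threshold for Cost-Independent Cutting Planes in Semidefinite Relaxations of the Linear Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Helmberg, Rendl and Weismantel showed that semidefinite relaxations of the knapsack problem can beat the linear relaxation even for linear costs. We determine how far cutting planes can carry this improvement in the worst case, when the cuts may depend on the weights but not on the costs, and no variables are added. For $n$ items, $O(n^2)$ quadratic cuts reduce the integrality gap to $3/2$. Asymptotically, $2^{o(\sqrt n)}$ cuts do no better, even on top of the full boolean quadric polytope. For every fixed $\varepsilon>0$, however, $2^{O(\sqrt n)}$ cuts achieve $1+\varepsilon$. The same threshold holds for cuts of any fixed degree $d\ge2$, with $1+1/d$ in place of $3/2$. With the classes of cuts studied by Helmberg, Rendl and Weismantel, any fixed gap below $3/2$ requires $2^{\Omega(n)}$ cuts.

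**Key words:** Semidefinite programming, knapsack problem, cutting planes, integrality gap, lower bounds.

## 1 Introduction

Helmberg, Rendl and Weismantel [7] relax a knapsack constraint by passing to variables for the products $x_ix_j$, imposing one semidefinite constraint, and adding cutting planes. They prove that this pays off even for linear costs: squaring the constraint gives a strictly better bound whenever the linear relaxation has a unique optimum that is fractional [7, Lemma 2.6]. They also stress that every additional constraint is expensive. We ask what can be guaranteed in this framework with a given number of cuts.

Consider items $N=\{1,\dots,n\}$ with integer weights $1\le a_i\le b$. We identify sets with their incidence vectors and write $F=\{x\in\{0,1\}^n: a^tx\le b\}$. For $c\ge0$ let $\mathrm{opt}(c)$ be the value of

$$\text{(K)}\qquad \text{Maximize } c^tx\quad\text{subject to } x\in F .$$

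We look for one family of cuts that gives a good bound for all $c$. The best worst case ratio turns out to be $3/2$ in the limit for every family size from $4(n+1)^2$ up to $2^{o(\sqrt n)}$. It tends to $1$ once the size is $2^{\omega(\sqrt n)}$. Cuts of higher fixed degree $d$ lower the first value to $1+1/d$ but do not move the threshold.

The closest earlier result is due to Faenza and Sanità [5]. Answering a question of Bienstock and McClosky [3], they show that $n^{\Omega(\sqrt n)}$ inequalities in the original variables are needed for a ratio sufficiently close to one. This is the case $d=1$, for which we obtain $2^{\Omega(n)}$ for every fixed ratio below two. If arbitrary new variables are allowed, polynomial size suffices for each fixed accuracy [2].

The earlier results on product variables that we know concern particular hierarchies. The gap of Sherali–Adams stays near $2$ for linearly many levels, and level $t$ of Lasserre, which has degree $2t$, gives $1+1/(t-1)$ [9]. Level $t$ of the semidefinite Lovász–Schrijver hierarchy gives $1+O(t^{-1/3})$ [4]. Our lower bound allows arbitrary valid inequalities of the given degree. To our knowledge, both this bound and the matching construction are new.

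Section 2 defines the model and attains the ratio $1+1/d$. Section 3 proves the lower bound. In Section 4 we construct quadratic cuts that match it. Section 5 shows that the cuts of [7] cannot replace them.

## 2 Relaxations With Few Cuts

**The Model.**

Write $x^U=\prod_{i\in U}x_i$. A *cut of degree $d$* is a polynomial $p=\sum_{|U|\le d}p_Ux^U$ that is nonnegative on $F$. Products are always reduced by $x_i^2=x_i$. We introduce variables $y_U$ for $1\le|U|\le d$, set $y_\emptyset=1$, and impose the cut as
$$p[y]:=\sum_U p_Uy_U\ge0 .$$

Cuts are added to a *base relaxation*. This may be any set $K$ with $B_d\subseteq K\subseteq W_d$, where
$$B_d=\mathrm{conv}\{(x^U)_U: x\in\{0,1\}^n\},\qquad W_d=\{y: 0\le y_i\le1,\ |y_U|\le1\text{ for all }i,U\}.$$
For $d=2$ we arrange the variables in a symmetric matrix $Y$ and, as in [7], let $y$ denote its diagonal. Then $B_2$ is the boolean quadric polytope. The condition $Y-yy^t\succeq0$ defines a base relaxation, with or without triangle and hypermetric inequalities.

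For a family $\mathcal C$ of cuts put
$$\mathrm{gap}(K,\mathcal C)=\sup\Big\{\frac{\sum_i c_iy_i}{\mathrm{opt}(c)}:\ 0\ne c\ge0,\ y\in K,\ p[y]\ge0\text{ for all }p\in\mathcal C\Big\}.$$

**Example 2.1** *The relaxations (SQK1)–(SQK3) of [7] have the same worst case gap $2$ as the linear relaxation, even with all triangle inequalities. Take $n\ge6$ items of weight $k\ge2$ and profit one, and capacity $2k-1$, as in [9]. With $\beta=2-1/k$ set $y_i=\beta/n$ and $y_{ij}=\beta(\beta-1)/(n(n-1))$. The eigenvalues of $Y-yy^t$ are $0$ and $y_i-y_{ij}>0$. The products of the knapsack constraint with $x_i$ and $1-x_i$ hold with equality. The triangle inequalities follow from $0\le y_{ij}\le y_i\le1/3$. This point has value $\beta$, while the optimum is one.*

Fix a base relaxation for each $n$. Let $\Gamma_d(n,m)$ be the supremum, over all knapsacks with $n$ items, of the infimum of $\mathrm{gap}(K,\mathcal C)$ over all families of at most $m$ cuts of degree $d$.

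**Theorem 2.2** *Fix $d\ge2$, let $m=m(n)$, and let $n\to\infty$. For every choice of base relaxations the following holds.*

*(a) If $m\ge4(n+1)^d$ and $(\log m)/\sqrt n\to0$, then $\Gamma_d(n,m)\to1+1/d$.*

*(b) If $(\log m)/\sqrt n\to\infty$, then $\Gamma_d(n,m)\to1$.*

The gap is at least one and is monotone in $K$. Hence (a) follows from Theorems 2.5 and 3.4, and (b) follows from Theorem 4.4.

**A Polynomial Family of Cuts.**

We split $F$ into parts on which the knapsack behaves as if all weights were small. The first lemma is folklore.

**Lemma 2.3** *If all weights lie in $(0,1]$ and the capacity is an integer $d\ge1$, the linear relaxation has value at most $(1+1/d)\,\mathrm{opt}(c)$.*

**Proof.** We may assume that the greedy optimum of the relaxation consists of a set $S$ and a fraction $\theta\in(0,1)$ of an item $z$, with $a(S)+\theta a_z=d$. Among these items $z$ has the least profit per unit weight. So if $\theta a_z\le1/2$, the value is at most $c(S)\,d/(d-\frac12)\le(1+1/d)c(S)$.

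Otherwise the excess $\omega=(1-\theta)a_z$ is less than $1/2$, and $a(S)\ge d-1+\omega$. A minimal set of weight at least $\omega$ has weight at most one, since it is a single item or weighs less than $2\omega$. Removing $d-1$ such sets from $S$ leaves weight at least $\omega$. Together with $\{z\}$ this partitions $S\cup\{z\}$ into $d+1$ sets, any $d$ of which fit. Discard the least profitable one. ∎

For a feasible set $H$ with $|H|<d$ define
$$\tau_H=\frac{b-a(H)}{d-|H|},\qquad G_H=\{j\notin H: a_j>\tau_H\}.$$
Call $H$ a *head* if $a_h>\tau_H$ for all $h\in H$.

**Lemma 2.4** *For each $X\in F$ there is exactly one head $H$ with $H\subseteq X$ and $X\cap G_H=\emptyset$.*

**Proof.** The function $\psi(\tau)=d\tau+\sum_{j\in X}(a_j-\tau)^+$ is convex and piecewise linear. It satisfies $\psi(0)\le b$ and tends to infinity. Via $H=\{j\in X:a_j>\tau\}$, the heads in question correspond to the solutions $\tau\ge0$ of $\psi(\tau)=b$ at which the right derivative $d-|H|$ is positive. The largest solution has this property, and by convexity no other one does. ∎

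For a head $H$ let
$$\chi_H=\sum_{U\subseteq G_H,\ |U|<d-|H|}(-1)^{|U|}x^{H\cup U}.$$
This polynomial has degree at most $d-1$. On $F$ it equals $x^H\prod_{j\in G_H}(1-x_j)$, because $H$ together with $d-|H|$ items of $G_H$ is infeasible. A similar truncation underlies the decomposition theorem of [9].

**Theorem 2.5** *Let $\mathcal C$ consist of $\pm x^U$ for all infeasible $U$ with $|U|\le d$, and of*
$$\chi_H\,x_i,\qquad \chi_H\,(1-x_i),\qquad \chi_H\,(b-a^tx)$$
*for all heads $H$ and all $i\in N$. Then $|\mathcal C|\le4(n+1)^d$ and $\mathrm{gap}(W_d,\mathcal C)\le1+1/d$.*

**Proof.** There are at most $(n+1)^{d-1}$ heads and $(n+1)^d$ sets $U$, which gives the count. Let $y$ satisfy all cuts. If a polynomial vanishes on $F$, then by induction on $|U|$ its coefficients vanish for all feasible $U$. Hence $p[y]$ depends only on the values of $p$ on $F$.

By Lemma 2.4 the numbers $\lambda_H=\chi_H[y]\ge0$ sum to one, and $y_i=\sum_H(\chi_Hx_i)[y]$. Moreover $0\le(\chi_Hx_i)[y]\le\lambda_H$. So $(y_i)_{i\in N}$ is a convex combination of the vectors $\bar x=((\chi_Hx_i)[y]/\lambda_H)_{i\in N}$ with $\lambda_H>0$. Each such $\bar x$ lies in $[0,1]^n$, equals one on $H$ and zero on $G_H$, and satisfies $a^t\bar x\le b$.

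If $\tau_H=0$, then $\bar x$ is the incidence vector of $H$. Otherwise consider the knapsack on $N\setminus G_H$ with weights $a'_i=\min\{a_i,\tau_H\}$ and capacity $d\tau_H$. Its linear relaxation contains $\bar x$. Each of its feasible sets $X$ lies in $F$, since
$$a(X)\le a'(X)+a(H)-|H|\tau_H\le b .$$
After scaling, Lemma 2.3 gives $c^t\bar x\le(1+1/d)\,\mathrm{opt}(c)$. ∎

For $d=2$ the multipliers $\chi_H$ are the variables $x_h$ with $a_h>b/2$, and one minus their sum. So the ratio $3/2$ needs only $2n+1$ cuts beyond the constraints used in [7].

## 3 A Lower Bound for Arbitrary Cuts

**The Instances.**

Take a set $Z$ of $d$ large items of weight $s=n-d$, a set $T$ of $s$ small items of weight one, and capacity $ds+r$. A set is feasible if and only if it misses a large item or contains at most $r$ small items. Instances of this kind with one large item appear in [5].

Fix $0<\varepsilon<1$. For a probability distribution $\nu$ on $F$, let $\nu(p)\ge0$ denote the mean of the cut $p$. For $S\subseteq T$ we say that $p$ *excludes* $(S,\nu)$ if
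$$p(Z\cup S)<-\varepsilon\,\nu(p).$$

**Lemma 3.1** *If $S\neq\emptyset$, $r\le\varepsilon|S|$, and no cut of $\mathcal C$ excludes $(S,\nu)$, then*
$$\mathrm{gap}(B_d,\mathcal C)\ge\frac{1+1/d}{(1+\varepsilon)^2}.$$

**Proof.** Mix the point $Z\cup S$ and the distribution $\nu$ in the ratio $1:\varepsilon$. The moments of this mixture form a point of $B_d$ that satisfies all cuts. Give profit $1$ to the items of $Z$, profit $1/|S|$ to those of $S$, and $0$ to the rest. The point has value at least $(d+1)/(1+\varepsilon)$, while the optimum is at most $d+\varepsilon$. ∎

We need a distribution whose mean controls the coefficients of a cut. Let $\pi$ be the following distribution on the subsets of a finite ground set. Choose $t$ uniformly from the $d+1$ numbers $(1+j/d)/3$, $j=0,\dots,d$, and include each element independently with probability $t$.

**Lemma 3.2** *There is a constant $M_d\ge1$, independent of the ground set, such that every multilinear polynomial $q$ of degree at most $d$ satisfies $(\sum_Uq_U^2)^{1/2}\le M_d\,\mathbb E_\pi|q|$.*

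**Proof.** We use a standard consequence of hypercontractivity [10, Chapter 10]. For independent $0/1$ variables with mean $t\in[\frac13,\frac23]$, every polynomial of degree at most $d$ satisfies $(\mathbb E_tq^2)^{1/2}\le C^d\,\mathbb E_t|q|$, where $C$ is an absolute constant.

Expand $q=\sum_Uq_U(t)\prod_{i\in U}(x_i-t)$. By orthogonality, $\mathbb E_tq^2\ge(2/9)^d\sum_Uq_U(t)^2$. The vector $(q_U(t))_U$ is a polynomial in $t$ of degree at most $d$. Its value at $0$ is $(q_U)_U$. By Lagrange interpolation this value is a linear combination of the values at our $d+1$ nodes, with coefficients depending only on $d$. ∎

Let $\nu_S$ be the distribution of $J\cup S\cup X$, where $J$ is a uniformly chosen proper subset of $Z$ and $X\subseteq T\setminus S$ is drawn independently from $\pi$. It is supported on $F$.

Fix a cut $p$, and let $q^{J,S}_U$ be the coefficients of the polynomial $X\mapsto p(J\cup S\cup X)$. For $U\ne\emptyset$ this coefficient has degree at most $d-1$ in the $d$ variables describing $J$. Its alternating sum over all $J\subseteq Z$ therefore vanishes. For $J\ne Z$ the polynomial is nonnegative for all $X$. Thus Lemma 3.2 and the triangle inequality give
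$$\Big(\sum_{U\ne\emptyset}(q_U^{Z,S})^2\Big)^{1/2}\le M\,\nu_S(p),\qquad M:=2^dM_d. \tag{1}$$

**One Cut Excludes Few Sets.**

Put
$$\eta=\frac{\varepsilon}{2^{d+4}dM},\qquad g=\lfloor\eta\sqrt s\rfloor,\qquad r=\lfloor\varepsilon g\rfloor,\qquad \delta=\frac gs ,$$
and assume $g\ge1$. Note that $g\delta=s\delta^2\le\eta^2$.

**Lemma 3.3** *A cut of degree $d$ excludes $(S,\nu_S)$ for less than a fraction $2^{-r}$ of the $g$-element sets $S\subseteq T$.*

**Proof.** Suppose that $p$ excludes at least this fraction, and let $S$ be uniform among the excluded sets. Then $\mathbb P(U\subseteq S)\le2^r\delta^{|U|}$ for all $U$.

We first extract a core, as in proofs of the sunflower lemma [1]. Let $R$ be maximal under inclusion with $\mathbb P(R\subseteq S)\ge(2\delta)^{|R|}$. Then $|R|\le r$, so $Z\cup R$ is feasible. By maximality,
$$\mathbb P(U\subseteq S\mid R\subseteq S)\le(2\delta)^{|U|}\qquad\text{for }U\subseteq T\setminus R. \tag{2}$$

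Draw $S_0,\dots,S_d$ independently from this conditional distribution. Put $P_j=S_j\setminus R$ and $\bar\nu=\mathbb E\,\nu_{S_0}(p)$. Let $D$ be the event that the $P_j$ are pairwise disjoint. By (2), $P_j$ meets a given set of size at most $g$ with probability at most $2\eta^2$. Hence
$$\mathbb P(D\mid S_0)\ge1-d(d+1)\eta^2\ge\tfrac12 .$$

For $I\subseteq\{0,\dots,d\}$ define $f(I)=p(Z\cup R\cup\bigcup_{j\in I}P_j)$. Since $S_0$ is always excluded,
$$\mathbb E[\mathbf 1_Df(\{0\})]<-\varepsilon\bar\nu/2 . \tag{3}$$

Next we compare $f(I)$ with $f(\{j\})$ for $j\in I$. Their difference is the sum of $q^{Z,S_j}_U$ over all nonempty $U\subseteq T\setminus S_j$ contained in $\bigcup_{l\in I\setminus\{j\}}P_l$. Given $S_j$, a fixed $U$ is contained in this union with probability at most $(2d\delta)^{|U|}$. Indeed, there are at most $d^{|U|}$ ways to assign its elements to the sets $P_l$, and (2) applies to each $P_l$ independently. Furthermore,
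$$\sum_{U\ne\emptyset}(2d\delta)^{2|U|}\le\exp(4d^2\eta^2)-1\le9d^2\eta^2 .$$
The Cauchy–Schwarz inequality and (1) now yield
$$\mathbb E\,|f(I)-f(\{j\})|\le3d\eta M\bar\nu. \tag{4}$$

On $D$, the function $f$ is a polynomial of degree at most $d$ in the $d+1$ variables describing $I$. Therefore
$$f(\emptyset)=\sum_{I\ne\emptyset}(-1)^{|I|-1}f(I)\qquad\text{on }D.$$
The coefficients on the right sum to one, and $\mathbb E[\mathbf 1_Df(\{j\})]$ does not depend on $j$. From (3) and (4) we get
$$\mathbb E[\mathbf 1_Df(\emptyset)]<-\varepsilon\bar\nu/2+2^{d+1}\cdot3d\eta M\bar\nu\le0 .$$
This contradicts $f(\emptyset)=p(Z\cup R)\ge0$. ∎

**Theorem 3.4** *For each $d\ge1$ there is $\kappa_d>0$ with the following property. For $0<\varepsilon<1$ and $n\ge n_0(d,\varepsilon)$ there is a knapsack with $n$ items and two distinct weights on which every family $\mathcal C$ of at most $2^{\kappa_d\varepsilon^2\sqrt n}$ cuts of degree $d$ has*
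$$\mathrm{gap}(B_d,\mathcal C)\ge\frac{1+1/d}{(1+\varepsilon)^2}.$$

**Proof.** For suitable $\kappa_d$ and large $n$ we have $r\ge\kappa_d\varepsilon^2\sqrt n$. By Lemma 3.3 some pair $(S,\nu_S)$ is excluded by no cut of $\mathcal C$. Apply Lemma 3.1. ∎

## 4 Quadratic Cuts That Match the Bound

Throughout this section $\|\cdot\|_1$ denotes the sum of the absolute values of the entries of a vector or matrix.

**Cuts From a Disjunction.**

**Lemma 4.1** *Let $\alpha_0,\dots,\alpha_k\in\mathbb R^n$, $\beta\in\mathbb R$ and $\eta>0$. If every $x\in F$ satisfies $\alpha_j^tx\le\beta$ for at least one $j$, then*
$$\alpha_0^ty-\frac1{4\eta}\sum_{j=1}^k(\alpha_0-\alpha_j)^tY(\alpha_0-\alpha_j)\le\beta+\eta \tag{5}$$
*is a cut of degree two.*

**Proof.** For $x\in F$ take such a $j$, and apply $\Delta\le\eta+\Delta^2/(4\eta)$ to $\Delta=(\alpha_0-\alpha_j)^tx$. ∎

We will choose the $\alpha_j$ at random, with nearly equal means and small covariances. On average the quadratic term is then negligible. The difficulty is to draw them from one small set that serves all cost functions.

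The next lemma does this and is the source of the exponent $\sqrt n$. Selecting from a fixed list of samples is a familiar device in communication complexity, see [6].

**Lemma 4.2** *Let $n$ be sufficiently large, and let the entries of $w\in[0,1]^n$ be multiples of $n^{-2}$. There is a set $\Xi(w)$ of at most $\exp(4\sqrt n)$ vectors $\xi\le w$ with the following property. For every $u$ with $0\le u\le w$ and $\|u\|_1\le2$, some random vector $\xi$ with values in $\Xi(w)$ satisfies*
$$\|\mathbb E\xi-u\|_1\le1/n,\qquad\|\mathrm{Cov}\,\xi\|_1\le20 .$$

**Proof.** Consider a random vector with independent coordinates
$$\xi_i=\begin{cases}w_i&\text{with probability }1/(1+nw_i^2),\\ -1/(nw_i)&\text{otherwise.}\end{cases}$$
In particular $\xi_i=0$ if $w_i=0$. We have $\xi\le w$, $\mathbb E\xi_i=0$, $\mathbb E\xi_i^2\le1/n$ and $|\xi_i|\le n$.

For $S\subseteq N$ with $w(S)\le3$, let $w^S$ agree with $w$ on $S$ and vanish elsewhere. Let $E_S$ be the event that $\xi$ agrees with $w$ on $S$. Since $1+t^2\le\exp(t)$ for $t\ge0$,
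$$\mathbb P(E_S)\ge\exp(-\sqrt n\,w(S))\ge\exp(-3\sqrt n).$$
Given $E_S$, the mean of $\xi$ is $w^S$. The mean of $\xi\xi^t$ is $w^S(w^S)^t$ plus a diagonal matrix with entries in $[0,1/n]$, so it has norm at most $10$.

Let $\Xi(w)$ consist of $\lceil2n^{10}\exp(3\sqrt n)\rceil$ independent samples. For fixed $S$, Chernoff's bound shows that at least $n^{10}$ of them lie in $E_S$, except with probability $\exp(-n^{10}/4)$. Average over these samples. By Hoeffding's inequality, the average of any one $\xi_i$ or $\xi_i\xi_j$ is within $n^{-2}$ of its conditional mean, except with probability $2\exp(-n^2/2)$.

There are at most $2^n$ sets $S$, so for large $n$ some outcome has all these properties. Fix it. For each $S$ we then have a distribution on $\Xi(w)$ with
$$\|\mathbb E\xi-w^S\|_1\le1/n,\qquad \|\mathbb E\xi\xi^t\|_1\le11 .$$

A vertex of $\{u:0\le u\le w,\ \|u\|_1\le2\}$ has at most one coordinate strictly between its bounds. Hence every such $u$ is a convex combination of vectors $w^S$ with $w(S)\le3$. Mix the distributions accordingly. The mean is within $1/n$ of $u$, and the covariance has norm at most $11+\|\mathbb E\xi\|_1^2\le20$. ∎

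**Items of Large Profit.**

Fix an integer $q\ge2$ and put $\eta=1/q$. Call $c\ge0$ *maximal* if $\mathrm{opt}(c)=1$ and every item lies in a feasible set of profit one. By raising one coordinate after another, every $c\ge0$ with $\mathrm{opt}(c)=1$ can be increased to a maximal vector. Since $y\ge0$, it suffices to bound $c^ty$ for maximal $c$.

Let $L=\{i:c_i>\eta\}$. Define $\bar c$ by rounding $c_i$ up to a multiple of $\eta^2$ for $i\in L$, and by $\bar c_i=0$ otherwise. A feasible set $X\subseteq L$ has fewer than $q$ items, so
$$\bar c(X)<c(X)+\eta\le1+\eta. \tag{6}$$
Rounding of this kind goes back to [8].

**Lemma 4.3** *For a fixed knapsack, the maximal vectors $c$ give rise to at most $(n+1)^{q^3}$ vectors $\bar c$.*

**Proof.** Order the items so that $a_1\le\dots\le a_n$. The vector $\bar c$ is determined by the sets $L_\theta=\{j:c_j>\theta\}$, where $\theta$ runs through the multiples of $\eta^2$ in $[\eta,1)$. There are fewer than $q^2$ such $\theta$.

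Let $i$ be the last item outside $L_\theta$, if there is one, and let $X\ni i$ be a feasible set of profit one. Every $j\in L_\theta$ with $j<i$ lies in $X$, since otherwise we could exchange $i$ for $j$ and gain profit. So $L_\theta$ consists of a final segment of $N$ and at most $q-1$ further items. This leaves at most $(n+1)^q$ possibilities for each $\theta$. ∎

**The Construction.**

**Theorem 4.4** *There is an absolute constant $C$ such that, for $0<\varepsilon<1$ and $n\ge n_0(\varepsilon)$, every knapsack with $n$ items has a family $\mathcal C$ of at most $2^{C\varepsilon^{-4}\sqrt n}$ cuts of the form (5) with $\mathrm{gap}(W_2,\mathcal C)\le1+\varepsilon$.*

**Proof.** Let $q=\lceil8/\varepsilon\rceil$. For each maximal $c$ we construct a random cut. The family $\mathcal C$ consists of all cuts that can arise for any maximal $c$.

*Step 1: a disjunction.* Let $k$ be the largest integer such that $\bar c(X)\ge k\eta$ for some feasible $X\subseteq L$. By (6), $k\le q$. For $j=0,\dots,k$ put
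$$\rho_j=b-\min\{a(X):X\subseteq L,\ \bar c(X)\ge j\eta\}\ge0 .$$
Let $\varphi_j$ be the value of the linear relaxation with items $N\setminus L$, profits $c$ and capacity $\rho_j$. Dropping the fractional item from a basic optimum loses at most $\eta$. What remains fits together with a minimizing set $X$, and $c(X)\ge(j-1)\eta$ by (6). Thus
$$\varphi_j+j\eta\le1+2\eta\le2. \tag{7}$$
By duality there is $\lambda_j\ge0$ with
$$\varphi_j=\lambda_j\rho_j+\sum_{i\notin L}(c_i-\lambda_ja_i)^+ .$$

For $\lambda\ge0$ define a vector $\tau(\lambda)$ as follows. It vanishes on $L$, and for $i\notin L$ its entry is $\min\{1,\lambda a_i\}$ rounded up to a multiple of $n^{-2}$. Let $c'$ be $c$ with the entries in $L$ set to zero. Put $\tau_j=\tau(\lambda_j)$ and $\gamma_j=(c'-\tau_j)^+$. Here and below, positive parts, minima and maxima of vectors are taken coordinatewise. Since $c'_i\le1$,
$$\lambda_j\rho_j+\|\gamma_j\|_1\le\varphi_j\le2 .$$

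The *type* of $x\in F$ is $j=\lfloor\bar c^tx/\eta\rfloor\le k$. If $x$ has type $j$, its items outside $L$ weigh at most $\rho_j$, so $\tau_j^tx\le\lambda_j\rho_j+1/n$. For $n\ge q$ we conclude from (7) that
$$(\bar c+\tau_j)^tx+\|\gamma_j\|_1\le(j+1)\eta+\varphi_j+1/n\le1+4\eta. \tag{8}$$

*Step 2: equalizing the means.* Let $\tau_*=\tau(\min_j\lambda_j)$, and put
$$w_j=\tau_j-\tau_*\ge0,\qquad u_j=\min\{(c'-\tau_*)^+,w_j\}.$$
The vector $(c'-\tau_*)^+$ is one of $\gamma_0,\dots,\gamma_k$, so $\|u_j\|_1\le2$. Also $u_j+\gamma_j=(c'-\tau_*)^+$. Hence
$$c^*:=\bar c+\tau_*+u_j+\gamma_j=\bar c+\max\{c',\tau_*\}$$
does not depend on $j$, and $c^*\ge c$.

Fix the sets $\Xi(w)$ once and for all, and let $\xi_j\in\Xi(w_j)$ be the random vector that Lemma 4.2 provides for $u_j$. Let $\sigma_j\le2$ be $\|\gamma_j\|_1$ rounded up to a multiple of $\eta$. Independently of $\xi_j$, let $\zeta_j$ be $\sigma_j$ times the $i$th unit vector with probability $(\gamma_j)_i/\sigma_j$, and zero with the remaining probability. If $\sigma_j=0$, put $\zeta_j=0$. Then $\mathbb E\zeta_j=\gamma_j$ and $\|\mathrm{Cov}\,\zeta_j\|_1\le8$. The vector
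$$v_j=\bar c+\tau_*+\xi_j+\zeta_j$$
therefore satisfies $\|\mathbb Ev_j-c^*\|_1\le1/n$ and $\|\mathrm{Cov}\,v_j\|_1\le28$. By (8) and $\xi_j\le w_j$, every outcome satisfies $v_j^tx\le1+5\eta$ for all $x\in F$ of type $j$.

Independently for each $j$, let $\alpha_j$ be the average of $h=14q^3$ independent copies of $v_j$. By Lemma 4.1, every outcome yields a cut (5) with $\beta=1+5\eta$.

*Step 3: the gap.* We have
$$\|\mathbb E(\alpha_0-\alpha_j)(\alpha_0-\alpha_j)^t\|_1\le56/h+4/n^2 .$$
Let $Y\in W_2$ satisfy all cuts of $\mathcal C$. Its entries have absolute value at most one. Taking expectations in (5) gives, for large $n$,
$$c^ty\le(c^*)^ty\le\frac1n+1+6\eta+\frac{q^2}4\Big(\frac{56}h+\frac4{n^2}\Big)\le1+8\eta\le1+\varepsilon .$$

*Step 4: the number of cuts.* Lemma 4.3 bounds the number of vectors $\bar c$, and $\bar c$ determines $L$. Given $L$, the vector $\tau(\lambda)$ is nondecreasing in $\lambda$, so it takes at most $n^3+1$ values. The pair $(\tau_*,\tau_j)$ determines $\Xi(w_j)$, and $\zeta_j$ has at most $2qn+1$ possible values. Over all maximal $c$, the number of possible vectors $v_j$ is thus at most
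$$(n+1)^{q^3}(n^3+1)^2(2qn+1)\exp(4\sqrt n)\le\exp(5\sqrt n)$$
for large $n$. A cut is determined by a list of at most $h(q+1)=O(\varepsilon^{-4})$ such vectors. ∎

## 5 The Strength of Known Cutting Planes

The cuts (5) differ from those usually derived for the quadratic knapsack polytope. We now show that the usual ones cannot give Theorem 4.4.

**Definition 5.1 (standard cuts)** *A cut $p$ of degree two is standard if one of the following holds.*

1. *It is nonnegative on all of $\{0,1\}^n$.*
2. *For some infeasible set $V$, it is nonnegative at all $0/1$ points not containing $V$.*
3. *It has the form $\beta-\sum_v\alpha_vu_v$ with $\alpha_v\ge0$. Here the $u_v$ are functions of pairwise disjoint nonempty blocks $N_v$ of items. The value of $u_v$ is one if all items of $N_v$ are chosen, zero if none is, and at most zero otherwise.*
4. *It is a product $ff'$ of two cuts of degree one, where $f'=1$ is allowed.*

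These types cover the classes of cuts constructed in [7]. Triangle and hypermetric inequalities have type 1. Cycle inequalities and the covers of [7, Lemma 4.2] have type 2. The cover, weight and extended weight inequalities obtained from trees and matchings by [7, Lemma 3.7] have type 3.

Type 4 contains the diagonal, square and upper bound representations of valid linear inequalities, and their products with $x_i$ or $1-x_i$. It also covers lifting after multiplication. Indeed, if $f$ is valid on the face $x_i=1$, then $x_if=x_i(f+\mu(1-x_i))$, and the second factor is valid for large $\mu$.

We return to the instances of Section 3 with new parameters,
$$\delta=\varepsilon/96,\qquad\ell=\lfloor\varepsilon\delta s/6\rfloor\ge1,\qquad r=3\ell .$$
Let $S$ contain each small item independently with probability $\delta$. Then $r\le\varepsilon|S|$ with probability tending to one.

**Lemma 5.2** *Let $N_v\subseteq T$ be disjoint nonempty blocks with weights $\alpha_v\ge0$ of total $A$. With probability at least $1-\exp(-\delta\ell)$ there is $R\subseteq S$ with $|R|\le\ell$ such that the blocks contained in $S$ but not in $R$ have total weight at most $4\delta A$.*

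**Proof.** Assume $A>0$ and put $\sigma_v=\ell\alpha_v/A$. The blocks with $\sigma_v>|N_v|$ contain at most $\ell$ items in total. Let $R$ be the intersection of their union with $S$. For each other block, the indicator $I_v$ of $N_v\subseteq S$ satisfies
$$\mathbb E\exp(\sigma_vI_v)\le1+\delta^{|N_v|}\sigma_v\exp(\sigma_v)\le\exp(3\delta\sigma_v).$$
These indicators are independent and $\sum_v\sigma_v\le\ell$. By Markov's inequality, $\sum_v\sigma_vI_v$ exceeds $4\delta\ell$ with probability at most $\exp(-\delta\ell)$. ∎

For a cut $f$ of degree one with coefficients $f_i$, let $A(f)$ be the sum of the numbers $(-f_i)^+$, $i\in T$, with one largest term omitted. Apply Lemma 5.2 to the remaining singletons, and add the omitted item to $R$ if it lies in $S$. Since $Z\cup R$ is feasible, we obtain
$$f(Z\cup S)\ge-4\delta A(f)\qquad\text{with probability at least }1-\exp(-\delta\ell). \tag{9}$$

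**Theorem 5.3** *For $0<\varepsilon<1$ there is $\kappa>0$ such that, for all large $n$, each of the following holds for some knapsack with $n$ items.*

*(a) Every family $\mathcal C$ of at most $2^{\kappa n}$ cuts of degree one has $\mathrm{gap}(B_1,\mathcal C)\ge2/(1+\varepsilon)^2$.*

*(b) Every family $\mathcal C$ of at most $2^{\kappa n}$ standard cuts has $\mathrm{gap}(B_2,\mathcal C)\ge\frac32/(1+\varepsilon)^2$.*

**Proof.** By Lemma 3.1 and a union bound, it suffices to find $\nu$ such that each admissible cut excludes $(S,\nu)$ with probability at most $3\exp(-\delta\ell)$.

For (a) take $d=1$ and let $\nu$ be concentrated on $\emptyset$. All subsets of $T$ are feasible, so $f(\emptyset)\ge A(f)$. Now use (9).

For (b) take $d=2$ and $Z=\{z_1,z_2\}$. Let $\nu$ choose $\emptyset$, $\{z_1\}\cup X$ or $\{z_2\}\cup X$ with probability $1/3$ each, where $X\subseteq T$ is uniform. Exclusion requires $p(Z\cup S)<0$.

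*Types 1 and 2.* For type 1 this never happens. For type 2 it requires $V\subseteq Z\cup S$. This has probability at most $\delta^r$, because $V$ contains more than $r$ small items.

*Type 3.* Any collection of blocks with feasible union has weight at most $\beta$. In particular, the blocks inside $T$ have weight $A\le\beta$. Apply Lemma 5.2 to them. At most two blocks meet $Z$. Except with probability $2\delta^\ell$, each of these that lies in $Z\cup S$ has at most $\ell$ small items. Those blocks and the blocks inside $R$ then have a feasible union. Hence
$$p(Z\cup S)\ge-4\delta\beta,\qquad\nu(p)\ge p(\emptyset)/3=\beta/3,$$
and $(S,\nu)$ is not excluded.

*Type 4.* Suppose that (9) holds for both factors. We may assume $f(Z\cup S)<0<f'(Z\cup S)$. For $j=1,2$ let $m_j$ be the mean of $f'(\{z_j\}\cup X)$.

This function is nonnegative for all $X\subseteq T$. So $\sum_{i\in T}|f'_i|\le2m_j$, and the function never exceeds $2m_j$. At most one $i\in T$ has $f'_i>m_j$. For every other $i\in T$, the mean of $(1-x_i)f'$ at the points $\{z_j\}\cup X$ is
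$$\tfrac12\big(m_j-\tfrac12f'_i\big)\ge m_j/4 .$$
At these points we also have $f\ge\sum_{i\in T}(-f_i)^+(1-x_i)$, since $f$ is nonnegative at all of them. It follows that
$$\nu(ff')\ge A(f)(m_1+m_2)/12 .$$
On the other hand,
$$f'(Z\cup S)=f'(\{z_1\}\cup S)+f'(\{z_2\}\cup S)-f'(S)\le2(m_1+m_2).$$
With (9) this gives $(ff')(Z\cup S)\ge-8\delta A(f)(m_1+m_2)\ge-\varepsilon\,\nu(ff')$. ∎

## 6 Conclusions

For linear costs and polynomially many cost-independent cuts, passing to quadratic space lowers the best worst case gap from $2$ to $3/2$. This limit is the same whether one starts from box constraints, from the semidefinite relaxation, or from the boolean quadric polytope itself. For every fixed ratio strictly between $1$ and $3/2$, the worst case number of quadratic cuts required is $2^{\Theta(\sqrt n)}$. With standard cuts it is $2^{\Omega(n)}$.

The lower bounds count the cuts needed to serve all cost functions. They do not limit a separation routine that selects a few cuts from a large class for a given $c$. Theorem 4.4 is an existence result, and we have no efficient separation procedure for (5).

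Two questions remain open. The first is the dependence of the exponent on $\varepsilon$ in Theorem 4.4. The second is what can be achieved in the variables $Y$ by knapsack specific matrix inequalities of polynomial order, which our lower bounds do not cover.
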